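# A Dichotomy for the Variance Laws of Principal Subspace Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Since the work of Oja (1982), many Hebbian algorithms have been proposed which make the M outputs of a linear network span the principal subspace of its N inputs. Most of them preserve the variance of each selected component. Plumbley's *squared-variance* network squares it instead, using only feedforward weights and a second, noise-driven learning phase. Other laws have generally been obtained with adaptive lateral connections. Examples are variance equalisation (Plumbley, 1993), thresholding (Pehlevan & Chklovskii, 2015) and information-optimal filtering of noisy inputs (Linsker, 1992).

These laws have been found one at a time. In this paper we ask which laws the feedforward weights can learn by themselves, and how many further adaptive variables the other laws need. We allow any continuous rule which uses one input sample per update, and we study its o.d.e. We require that after each small change of the input distribution the network settles to the exact answer, in a state which depends continuously on the inputs presented.

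For N ≥ 2M we determine this number for every positive continuous gain law on a compact range of variances. It takes only two values:

- If the gain is a constant or strictly monotone function of the input variance, no further variables are needed.
- For every other law, exactly M(M+1)/2 are needed, which is the size of a full symmetric lateral matrix.

The lower bound assumes neither locality nor symmetry of the rule. Both numbers are attained by locally implementable rules which converge from almost everywhere. In the second case the rule is the squared-variance network followed by one symmetric layer. We also find the best accuracy which a principal subspace rule can reach with no further variables.

## 2 Principal subspace algorithms and gain laws

Consider a network y = Wx, with W of size M × N. The input has zero mean and covariance Σ, with eigenvalues λ₁ ≥ … ≥ λ_N and unit eigenvectors u_i. A *gain law* is a continuous function g: [a,b] → (0,∞), where 0 < a < b. When λ₁,…,λ_M ∈ [a,b] and λ_M > λ_{M+1}, we want the network to reach

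$$W^TW=g_M(\Sigma):=\sum_{i\le M}g(\lambda_i)\,u_iu_i^T. \tag{1}$$

The output components then have variances λ_i g(λ_i). Table 1 gives some examples.

| Law | g(λ) | Output variance | Further variables needed |
|---|---|---|---|
| Variance-preserving | 1 | λ | 0 |
| Squared-variance | λ | λ² | 0 |
| Whitening | 1/λ | 1 | 0 |
| Optimal noisy filter (Section 5) | rises, then falls | λg(λ) | M(M+1)/2 |

Table 1: Some gain laws, with the numbers given by Theorems 1 and 2 for N ≥ 2M.

The classical algorithms have the form

$$\Delta W=\eta\,(yx^T-KW), \tag{2}$$

with K = WWᵀ for the squared-variance network. More generally, we take a *rule* to be any update Δθ = ηF(θ,x) of a state θ = (W,m), where m ∈ ℝᵏ holds k *auxiliary variables*. The state ranges over an open set, and F is continuous. If the rule uses internal noise, F denotes the average over that noise. For an input distribution μ the o.d.e. is

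$$d\theta/dt=\int F(\theta,x)\,d\mu(x). \tag{3}$$

Here W is always the overall input-output matrix. For example, a Hebbian/anti-Hebbian network y = L⁻¹W_f x, such as the one analysed by Lipshutz & Lipshutz (2026), has W = L⁻¹W_f and m = L.

For the lower bounds we need only well-conditioned inputs. Let 𝒟 be the set of zero-mean distributions on the ball |x|² ≤ (N+2)b which have λ₁,…,λ_M ∈ [a,b] and λ_{M+1} ≤ a/2. We fix a metric for weak convergence, in which 𝒟 is compact.

**Definition** A rule *tracks the principal subspace* if there are an initial state, a first input μ₀ ∈ 𝒟 and a δ > 0 with the following property. Take any sequence μ₀,…,μ_n in 𝒟 with consecutive distances below δ. Run (3) for each input in turn, starting each run at the limit of the previous one. Then:

1. each run has a unique solution, which converges to a state;
2. the rows of the limiting W span the principal subspace of the current input;
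3. the final limit depends continuously on μ₁,…,μ_n.

We call these limits *settled states* for their inputs. The *error* of the rule is the supremum of the operator norm ‖WᵀW − g_M(Σ)‖ over all settled states. The rule *tracks g* if its error is zero.

A settled state is stationary, and (3) is affine in μ. By moving along a line of inputs in small steps, we obtain the following fact.

(∗) *A state which is settled for both μ and μ′ is settled for every input (1−r)μ + rμ′ that can be reached from μ along this line without leaving 𝒟.*

This is the convex level set principle from the elicitation of statistics (Osband, 1985; Lambert, Pennock & Shoham, 2008), where minimal dimensions have also been studied (Frongillo & Kash, 2021). It does not settle our question, because (1) fixes W only up to a rotation of the outputs, and a rule might store information in that rotation. Duong et al. (2023) obtain a quadratic count of adaptive gains for one whitening architecture with fixed synapses. We know of no earlier bound for variance laws which covers all rules (3).

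## 3 Algorithms for an arbitrary law

We use the observation, central to Plumbley's analysis, that convergence of the row space under (2) does not depend on K. Call an M × N matrix with orthonormal rows a *frame*, and let U be the frame with rows u₁ᵀ,…,u_Mᵀ. The following lemma is known (see Yan, Helmke & Moore, 1994), but we include its short proof.

**Lemma 1** *Let λ_M > λ_{M+1}, and let Q(0) be a frame with Q(0)Uᵀ nonsingular. Then the solution of*

$$dQ/dt=Q\Sigma-AQ,\qquad A=Q\Sigma Q^T, \tag{4}$$

*remains a frame and converges exponentially to a frame Q_∞ of the principal subspace. The convergence is locally uniform in Q(0) and Σ.*

**Proof** We have d(QQᵀ)/dt = A(I − QQᵀ) + (I − QQᵀ)A, so Q remains a frame. Also Q(t) = T(t)Q(0)e^{Σt}, where T is invertible and dT/dt = −AT. Hence the tangent of the largest angle between the row spaces of Q and U decays at rate at least λ_M − λ_{M+1}. Since

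$$\|dQ/dt\|=\|Q^TQ\,\Sigma\,(I-Q^TQ)\|\le 2\|\Sigma\|\,\|Q^TQ-U^TU\|,$$

Q itself converges at that rate. **QED.**

In particular, A tends to a matrix A_∞ with eigenvalues λ₁,…,λ_M.

For the first algorithm, write G = WWᵀ and H = G^{1/2}, and use (2) with

$$K=yy^TG^{-1}-\Gamma H^{-1}. \tag{5}$$

If g is constant, take Γ = √g I − H. If g is strictly monotone, let s = 1 when it increases and s = −1 when it decreases. Choose an increasing homeomorphism ψ: (0,∞) → ℝ with ψ(√g(λ)) = sλ on [a,b], and take

$$\Gamma=s\,H^{-1}yy^TH^{-1}-\psi(H). \tag{6}$$

For the second algorithm, let W = VW₁, where V is a symmetric positive definite M × M matrix, and use

$$dW_1/dt=W_1\Sigma-W_1W_1^TW_1,\qquad dV/dt=\phi(W_1W_1^T)-V. \tag{7}$$

Here φ(λ) = (g(λ)/λ)^{1/2} on [a,b], extended continuously by constants. The first layer is the squared-variance network. In the variables (W,V), this is a rule of the form (3) with k = M(M+1)/2.

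**Theorem 1** *Suppose that λ₁,…,λ_M ∈ [a,b], that λ_M > λ_{M+1}, and that WUᵀ is initially nonsingular. Use (5) if g is constant or strictly monotone, or use (7) for any gain law. Then the o.d.e. has a unique solution, W keeps full rank, and the state converges to a limit satisfying (1). The convergence is locally uniform in the initial state and Σ, and is exponential if g is Lipschitz. In particular, these rules track g.*

**Proof** Consider (5) first, and write Q = H⁻¹W. Let Γ̄ be the mean of Γ, which is symmetric. The o.d.e. is

$$dW/dt=W\Sigma(I-Q^TQ)+\bar\Gamma Q.$$

This gives dG/dt = Γ̄H + HΓ̄. Hence dH/dt = Γ̄, and Q satisfies (4). For constant g the convergence follows at once. For strictly monotone g we have

$$dH/dt=sA(t)-\psi(H).$$

Since ‖A‖ ≤ ‖Σ‖, the least eigenvalue of H increases whenever its image under ψ is below −‖Σ‖. Likewise, the greatest decreases whenever its image is above ‖Σ‖. So H stays in a compact set of positive definite matrices.

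If H and H′ have eigenpairs (p_i,v_i) and (p′_j,v′_j), then

$$\operatorname{Tr}\big[(\psi(H)-\psi(H'))(H-H')\big]=\sum_{i,j}(v_i^Tv'_j)^2\,(\psi(p_i)-\psi(p'_j))(p_i-p'_j). \tag{8}$$

This is positive unless H = H′, which gives uniqueness of solutions forward in time.

Put H_∞ = g(A_∞)^{1/2}, so that ψ(H_∞) = sA_∞. The derivative of ½‖H − H_∞‖²_F is s Tr[(A − A_∞)(H − H_∞)] minus expression (8) with H′ = H_∞. The first term tends to zero. By compactness, (8) has a positive lower bound wherever ‖H − H_∞‖_F ≥ ε. Thus H → H_∞ locally uniformly, and

$$W^TW\to Q_\infty^T\,g(A_\infty)\,Q_\infty=g_M(\Sigma).$$

If g is Lipschitz, we choose ψ with difference quotients bounded away from zero on compact sets. Then (8) is at least a constant times ‖H − H′‖²_F, and the convergence is exponential.

For (7), let Q solve (4), starting from a frame of the row space of W₁(0). Substitution shows that W₁ = BQ, where dB/dt = B(A − BᵀB). The matrix X = (BᵀB)⁻¹ satisfies the linear equation

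$$dX/dt=2I-AX-XA.$$

It therefore stays finite and positive definite, and tends exponentially to A_∞⁻¹. So dB/dt decays exponentially, and W₁ converges to a matrix with W₁ᵀW₁ = Σ_{i≤M} λ_i u_i u_iᵀ. Now V is an exponential average of its initial value and of φ(W₁W₁ᵀ). It stays positive definite and converges to the limiting value of φ(W₁W₁ᵀ), exponentially if g is Lipschitz. Since λφ(λ)² = g(λ), the limit satisfies (1). All these estimates are locally uniform.

Finally, uniqueness gives continuous dependence over finite times, so locally uniform convergence makes each limit continuous in the initial state and Σ. The principal subspace is uniformly continuous on 𝒟. For small δ, each run therefore ends with WUᵀ nonsingular for the next input. This proves tracking. **QED.**

## 4 Lower bounds

We first show that the output rotation cannot serve as memory. By carrying the principal subspace along different paths to the same destination, we can force any tracking rule to arrive with every possible rotation. The effect is a holonomy, of the kind familiar from adiabatic transport (Wilczek & Zee, 1984).

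Let 𝒪 be the group of orthogonal M × M matrices, and let 𝔹 be the set of symmetric M × M matrices with ‖D‖ ≤ 1. Let ξ be uniform on the ball of radius √(N+2) in ℝᴺ, so that its covariance is I. For a frame Q and a symmetric S with spectrum in [a,b], let μ(Q,S) ∈ 𝒟 be the law of Σ^{1/2}ξ, where

$$\Sigma=Q^TSQ+\tfrac a2(I-Q^TQ).$$

The set 𝒟 is path-connected: we can mix any input with the law of Σ^{1/2}ξ for its own Σ, and then deform the eigenvalues and eigenvectors.

Put Q₀ = (I 0). We call an input in 𝒟 *aligned* if its principal subspace is the row space of Q₀, and we call Q₀ΣQ₀ᵀ its *top block*. Mixtures of aligned inputs belong to 𝒟 and are aligned.

**Lemma 2** *Let N ≥ 2M, and suppose that a rule tracks the principal subspace. Let ν(D), for D ∈ 𝔹, be a continuous family of aligned inputs. Then there is a continuous family of states*

$$\theta(R,D)=\big(f(R,D)\,P(R,D)^{1/2}Q_0,\;m(R,D)\big),\qquad (R,D)\in\mathcal O\times\mathbb B, \tag{9}$$

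*with θ(R,D) settled for ν(D). Here P is positive definite, and f: 𝒪 × 𝔹 → 𝒪 is homotopic to (R,D) ↦ T₀R for some fixed T₀ ∈ 𝒪.*

**Proof** Since N ≥ 2M, we can define frames

$$Q(R,\tau)=\big(\sin(\pi\tau/2)\,R\quad\ \cos(\pi\tau/2)\,I\quad\ 0\big),\qquad 0\le\tau\le1.$$

Put Q(R,τ) = RQ₀ for 1 ≤ τ ≤ 2. Note that Q(R,0) does not depend on R, and neither does μ(RQ₀,aI) = μ(Q₀,aI). For each (R,D), define a path of inputs in three parts:

- for −1 ≤ τ ≤ 0, one fixed path from μ₀ to μ(Q(R,0),aI);
- for 0 ≤ τ ≤ 1, the input μ(Q(R,τ),aI);
- for 1 ≤ τ ≤ 2, the mixture (2−τ)μ(Q₀,aI) + (τ−1)ν(D).

By uniform continuity, there is a partition −1 = τ₀ < … < τ_n = 2 on each interval of which every path moves by less than δ. For τ_j ≤ τ ≤ τ_{j+1}, let θ(R,D,τ) be the state reached by presenting the inputs at τ₀,…,τ_j and then the input at τ. Repeating an input leaves a settled state unchanged, so these definitions agree at the partition points. By condition 3, θ is continuous in (R,D,τ).

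For τ ≥ 0, the matrices W(R,D,τ) and Q(R,τ) have the same row space. So WQᵀ is nonsingular, and its orthogonal polar factor T(R,D,τ) is continuous. At τ = 0 this factor is a constant T₀, since all the paths have coincided up to that point. At τ = 2 the orthogonal polar factor of WQ₀ᵀ is f = T(R,D,2)R, which gives (9). The required homotopy is T(R,D,τ)R. **QED.**

Next we need a form of the Borsuk–Ulam theorem with extra parameters. We prove it by the usual parity argument.

**Lemma 3** *In Lemma 2, suppose that k < M(M+1)/2. Then there are R, R′ ∈ 𝒪 and D with ‖D‖ = 1 such that*

$$f(R,D)=f(R',-D)=I,\qquad m(R,D)=m(R',-D). \tag{10}$$

**Proof** Put n = M(M+1)/2 − 1, and pad m with zeros so that it lies in ℝⁿ. Identify the boundary of 𝔹 radially with the round sphere Sⁿ, and let π: Sⁿ → ℝⁿ delete the last coordinate. Let f_r be a homotopy from f₀ = f to f₁(R,D) = T₀R. Define maps from Z = 𝒪 × 𝒪 × Sⁿ to Y = 𝒪 × 𝒪 × ℝⁿ by

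$$\Psi_r(R,R',D)=\Big(f_r(R,D),\ f_r(R',-D),\ (1-r)\,[m(R,D)-m(R',-D)]+r\,\pi(D)\Big).$$

These maps intertwine the free involution (R,R′,D) ↦ (R′,R,−D) of Z with the involution (T,T′,v) ↦ (T′,T,−v) of Y. Each Ψ_r therefore defines a section of the bundle (Z × Y)/ℤ₂ over the closed manifold Z/ℤ₂. The fixed point (I,I,0) of Y defines another section.

Since dim Y = dim Z, the two sections have an intersection number modulo 2. This number is invariant under homotopy, and is zero if they are disjoint (Guillemin & Pollack, 1974, Ch. 2).

At r = 1, the equation Ψ₁ = (I,I,0) says that R = R′ = T₀ᵀ and that D is one of the two poles. This is a single transverse intersection over Z/ℤ₂. The intersection number is thus 1, so Ψ₀ also takes the value (I,I,0), which is (10). **QED.**

We can now prove the main result.

**Theorem 2** *Let N ≥ 2M. The least number of auxiliary variables in a rule which tracks the gain law g is 0 if g is constant or strictly monotone, and is M(M+1)/2 otherwise.*

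**Proof** Theorem 1 gives the upper bounds. Suppose that g is neither constant nor strictly monotone, and is tracked with k < M(M+1)/2.

*Case 1: g is constant on no interval.* Since g is not injective, there are p < c < q with g(p) = g(q) ≠ g(c). Choose c to be an extremum of g on [p,q], and then move p and q to the nearest points on either side of c having the same value as before. All values of g on [p,q] now lie between g(p) and g(c).

We use the mountain climbers' theorem (Keleti, 1993). It states that if h₁, h₂: [0,1] → [0,1] are continuous, fix 0 and 1, and have no intervals of constancy, then h₁∘k₁ = h₂∘k₂ for some continuous k₁, k₂: [0,1] → [0,1] which fix 0 and 1. Applying it to g on the two sides of c, after rescaling, gives a continuous α: [−1,1] → [p,q] with

$$\alpha(-1)=p,\quad\alpha(0)=c,\quad\alpha(1)=q,\qquad g(\alpha(t))=g(\alpha(-t)).$$

Take ν(D) = μ(Q₀,α(D)) in Lemma 2. Since the error is zero, P(R,D) = g(α(D)), which is an even function of D. By (9) and (10), a single state θ is settled for both ν(D) and ν(−D), for some D with ‖D‖ = 1. By (∗), it is settled for all their mixtures.

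Let v be an eigenvector of D with eigenvalue ±1. The mixtures have top blocks (1−r)α(D) + rα(−D). Each has v as an eigenvector, with an eigenvalue which sweeps the whole of [p,q] as r varies. When this eigenvalue is c, equation (1) requires the gain g(c) along v. But θ has gain g(p) along v, which is a contradiction.

*Case 2: g is constant on some interval.* A maximal such interval has an endpoint e in (a,b). Say that it is the right endpoint, the other case being symmetric. Then g differs from g(e) at points arbitrarily close to e on its right.

Let μ* = μ(Q₀,eI). The functions 1 and x_i x_j (i ≤ j) are linearly independent in L²(μ*). So for each symmetric M × M matrix E there is a combination χ_E of them, linear in E, with

$$\int\chi_E\,d\mu^*=0,\qquad\int\chi_E\,xx^T\,d\mu^*=Q_0^TEQ_0.$$

For a small ε > 0, put

$$\nu(D)=(1+\chi_{\varepsilon(D-I)})\,\mu^*,\qquad\|D\|\le2.$$

These are aligned inputs in 𝒟. They depend affinely on D, and their top blocks are eI + ε(D − I).

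For ‖D‖ ≤ 1, the spectrum of the top block lies in [e−2ε, e], where g is constant. Hence P(R,D) = g(e)I, and Lemma 3 again gives one state which is settled for both ν(D) and ν(−D), with ‖D‖ = 1. Changing the sign of D if necessary, we may assume that it has eigenvalue 1.

By (∗), this state is settled for ν(rD) whenever 1 ≤ r ≤ 2. The top block of that input has the eigenvalue e + ε(r−1), but all gains of the state equal g(e). So g is constant on [e, e+ε], contradicting the choice of e. **QED.**

Case 1 also restricts rules which nearly succeed. Suppose that the error is ε, that k < M(M+1)/2, and that F is L-Lipschitz in W for the operator norm. The two states in (10) share their auxiliary variables, and their matrices P differ by at most 2ε. Their weights therefore differ by at most √(2ε). At the mixture used above, either state has gain error at least |g(c) − g(p)| − ε, yet moves with speed at most L√(2ε).

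With no auxiliary variables we can find the best error exactly. Let ρ be the smaller of the largest rise and the largest fall of g:

$$\rho=\min\Big\{\max_{\lambda\le\lambda'}[g(\lambda')-g(\lambda)],\ \max_{\lambda\le\lambda'}[g(\lambda)-g(\lambda')]\Big\}.$$

**Theorem 3** *Let N ≥ 2M. Among rules with no auxiliary variables which track the principal subspace, the infimum of the error is ρ/2.*

**Proof** The function ½(max_{λ′≤λ} g(λ′) + min_{λ′≥λ} g(λ′)) is positive, continuous and nondecreasing. It differs from g by at most half the largest fall. Similarly, there is a nonincreasing law within half the largest rise. Arbitrarily small changes make these laws strictly monotone, so Theorem 1 gives the upper bound.

For the lower bound, let ρ > 0. We claim that there are p < c < q such that g(c) − g(p) and g(c) − g(q) are both at least ρ, or both at most −ρ. By reflection, assume that a global minimiser λ₋ lies to the left of a global maximiser λ₊. Choose λ < λ′ with g(λ) − g(λ′) ≥ ρ. If λ > λ₋, use the triple (λ₋,λ,λ′). Otherwise use (λ,λ₋,λ₊).

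Put γ = g(c) − ρ/2 for a peak, and γ = g(c) + ρ/2 for a valley. Let J be either [p,c] or [c,q]. The values of g at the ends of J lie on opposite sides of γ, each at distance at least ρ/2.

Suppose that some rule has error ε < ρ/2. Let α map [−1,1] affinely onto J, and apply Lemma 2 to ν(D) = μ(Q₀,α(D)). Let ḡ be the affine function which agrees with g at the ends of J. With f_r as in Lemma 3, consider the homotopy

$$(R,D)\mapsto\big(f_r(R,D),\ (1-r)P(R,D)+r\,\bar g(\alpha(D))\big).$$

If ‖D‖ = 1, then α(D) has a unit eigenvector whose eigenvalue is an end of J. On that vector, the quadratic form of the second component is within ε of the corresponding value of g, and so differs from γ. The homotopy thus avoids (I,γI) on the boundary of 𝒪 × 𝔹. At r = 1 it takes this value exactly once, transversally. By invariance of the degree modulo 2, it also takes this value at r = 0.

Hence W = √γ Q₀ is settled for an aligned input whose top block has spectrum in J. This holds for both choices of J, and by (∗) the same W is settled for all mixtures of the two inputs. The greatest eigenvalue of the top block is at most c for the first input and at least c for the second. It equals c for some mixture, where the error is at least |g(c) − γ| = ρ/2. This is a contradiction. **QED.**

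The continuity condition in our definition cannot be dropped when M ≥ 2. Replace (4) by the SGA flow of Oja & Karhunen (1985), which applies Gram–Schmidt orthonormalisation to the rows of Q(0)e^{Σt}. Each leading set of rows converges to an invariant subspace, so A becomes diagonal. Now put W = HQ, with dm_i/dt = A_ii − m_i and dH/dt = diag(g(m_i)^{1/2}) − H, extending g by constants. This reaches (1) with only M auxiliary variables. However, its limit jumps where two of the leading eigenvalues meet, as they do for translation-invariant inputs. Theorem 2 shows that, for a law which is neither constant nor strictly monotone, no rule of that size can be both exact and continuous.

## 5 Implementation and an example

Both algorithms can be implemented by extending Plumbley's backward-forward construction. With (5) and (6), the update is

$$\Delta W=\eta\Big[yx^T+(sG^{-1/2}y-y)(W^TG^{-1}y)^T-\psi(G^{1/2})G^{-1/2}W\Big].$$

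The first two terms multiply an activity at an output by an activity at an input. The last has the form h(G)W = E[(h(G)y_b)(Wᵀy_b)ᵀ], where y_b is white noise applied at the outputs. The constant law is handled in the same way. For the second layer in (7), we put z = φ(W₁W₁ᵀ)y_b and use

$$\Delta V=\eta\big[\tfrac12(zy_b^T+y_bz^T)-V\big].$$

It remains to apply a continuous function h(G) to an output vector. One backward and one forward pass multiply the vector by G, so a polynomial in G needs only repeated passes and sums held at each neuron.

For general h we use randomised truncation (McLeish, 2011). Choose polynomials p_j with p₀ = 0 and |p_j − h| ≤ 4⁻ʲ on [1/j, j]. Draw j ≥ 1 with probability 2⁻ʲ, and apply 2ʲ(p_j − p_{j−1})(G). This uses finitely many passes, is bounded on compact sets of positive definite G, and has mean h(G). With independent draws for the factors of a product, the mean update is exactly the one analysed above. The only signal shared between neurons is the schedule of passes and coefficients.

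As an example, consider information-optimal filtering with noise at both ends (Atick & Redlich, 1990; Linsker, 1992). Let a Gaussian component have variance λ, of which v > 0 is input noise. Let the output noise have unit variance, and let output power have price β ∈ (0,1). The optimal gain maximises

$$\log\frac{1+g\lambda}{1+gv}-\beta g\lambda .$$

It is positive exactly when λ > v/(1−β), and is then the positive root of

$$\beta\lambda\,(1+g\lambda)(1+gv)=\lambda-v. \tag{11}$$

This gain tends to zero at the threshold. It also tends to zero as λ → ∞, since gλ < 1/β. It takes each positive value at most twice, because (11) is quadratic in λ.

Let N ≥ 2M, and let [a,b] lie above the threshold, with the peak g_max attained in its interior. By Theorem 2, tracking this filter takes exactly M(M+1)/2 auxiliary variables, so network (7) is as small as possible. As the range widens, ρ tends to g_max. By Theorem 3, the best error for the feedforward weights alone then tends to g_max/2, which a constant gain already achieves.

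## 6 Conclusions

We have classified the positive continuous gain laws on a compact variance range for networks with N ≥ 2M, whose rules use one sample per update and settle continuously after small changes of input. The feedforward weights alone can track exactly the constant and strictly monotone laws. Every other law needs M(M+1)/2 further variables, and the squared-variance network followed by a symmetric layer attains this number for all of them.

The results concern the o.d.e., and we have not analysed sampling fluctuations. The exact count for N < 2M remains open, as does the best approximation with a positive number of auxiliary variables below M(M+1)/2.
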